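# A short proof of the maximum work theorem for non-equilibrium Maxwell's demons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sandberg, Delvenne, Newton, and Mitter considered a demon that measures a scalar linear Langevin system through white noise, starting from equilibrium. They found that its maximum work is the integral of the lowest achievable temperature against the transfer entropy. We prove this theorem for all causal feedback laws, linear or not, with mean-square integrable control and a well-posed loop. Temperature and transfer entropy are both read off from one weighted ensemble of equilibrium trajectories, and the theorem reduces to the Gaussian identity $\langle x^4\rangle=3\langle x^2\rangle^2$. The proof uses no filter, no Girsanov transformation, and no form of Duncan's theorem. For quadratic Hamiltonians, the same calculation proves the relations stated for their higher-dimensional work formula, with an explicit error term. That formula always bounds the extractable work. It is reached up to a bounded error when the demon acts along the same direction as the bath, but an example shows that it need not be reached otherwise.

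---

The thought experiments of Maxwell [1] and Szilard [2] showed that an observer of thermal fluctuations can draw work from a single heat bath. For a bath at temperature $T$, and with no net loss of free energy, the mean work is limited by $W\le kTI_c$ [3]. Here $k$ is Boltzmann's constant and $I_c$ is the transfer entropy from the system to the measurement record.

Sandberg, Delvenne, Newton, and Mitter [4] found the exact finite-time optimum for a scalar linear system that starts in equilibrium and is measured through white noise:

$$
W_{\max}(t)=k\int_0^t T_{\min}\,\dot I_c\,dt'\;\le\;kT\,I_c(t).\tag{1}
$$

In this *maximum work theorem*, $T_{\min}(t)$ is the lowest effective temperature that feedback can produce at time $t$, and $I_c$ is the same for every feedback law.

The derivation in [4] rests on three substantial results. They are the optimality of the Kalman-Bucy filter [5], Wonham's separation theorem [6], and the feedback version of Duncan's formula for mutual information (see [7,8] and [9, Theorem 16.3]). Our main contribution is a complete proof of Eq. (1) that invokes none of them. It covers every causal law with mean-square integrable control and a well-posed loop. We weight the trajectories $x$ of the *uncontrolled* system by $\exp(-\frac\lambda2\int x^2dt')$, where $\lambda$ measures the quality of the measurement. In suitable units, the mean weight is $e^{-I_c}$ and the weighted variance of $x(t)$ is $T_{\min}$. Differentiating these two averages gives Eq. (1). The tools are an eigenfunction expansion, Itô's formula, and scalar Gaussian variables.

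Our second contribution concerns quadratic Hamiltonians. There, Ref. [4] obtains its expression for $W_{\max}$ by inserting the smallest achievable covariance into the first law. We prove the bounds and the asymptotic version of Eq. (1) stated for that expression, with an error bounded uniformly in time. We do not confirm that this amount can be extracted from every controllable and observable system, and in fact we give a counterexample. The scalar theorem is unaffected.

Among later studies, Horowitz and Sandberg [10] recover the steady-state form of Eq. (1) from power spectra, by optimizing a two-parameter linear controller. Taghvaei *et al.* [11] treat control through a potential, again using filtering equations and Duncan's formula. Kumasaki *et al.* [12] give a quantum steady-state bound. More accessible treatments of the separation theorem and of Duncan's formula are found in [13] and [14].

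Our ingredients are classical. Subtracting the known effect of the control is the usual first step towards separation, as reviewed in [13]. The mode-by-mode evaluation of Gaussian information goes back to [15,16], and that of the mean weight to [17]. The closest earlier works are those of Kleptsyna and Le Breton [18], who compute such mean weights from filtering equations, and of Del Moral and Horton [19], who show that the weighted ensemble is Gaussian with a covariance obeying a Riccati equation. What we add is the use of this ensemble in place of filtering theory for the demon problem. The properties of the ensemble that we need are proved below.

Section I specifies the model. Section II removes the feedback from the problem, and Section III proves Eq. (1). Section IV discusses the argument. The appendices are not needed for the proof. Appendix A lifts the well-posedness assumption, Appendix B treats quadratic Hamiltonians, and Appendix C recovers the optimal protocol of [4] and gives the counterexample.

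## I. System model

As in [4], a capacitor $C$ is connected to a resistor $R$ at temperature $T$. A demon injects a current $i$, and observes the voltage $v$ in white noise of intensity $V_{\rm meas}>0$. We measure time in units of $\tau=RC$, voltage in units of $\sqrt{kT/C}$, and current in units of $\sqrt{kT/C}/R$. Energy is measured in units of $kT$ and temperature in units of $T$. The voltage and the integrated measurement $Y$ then obey

$$
dv=(i-v)\,dt+\sqrt2\,dB,\qquad dY=\sqrt\lambda\,v\,dt+dN,\tag{2}
$$

where $Y(0)=0$ and $\lambda=kTR/V_{\rm meas}$. In the notation of [4], $\sigma=2\lambda$. The Brownian motions $B$ and $N$ and the standard Gaussian variable $v(0)$ are independent.

The effective temperature is $\langle v^2\rangle$, and the extracted work is $W(t)=-\int_0^t\langle vi\rangle\,dt'$. We assume that $\int_0^t\langle i^2\rangle\,dt'<\infty$ for all $t$. Itô's formula for $v^2/2$ then gives the first law,

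$$
W(t)=\int_0^t\bigl(1-\langle v^2\rangle\bigr)\,dt'+\tfrac12\bigl(1-\langle v(t)^2\rangle\bigr).\tag{3}
$$

The transfer entropy is defined in [4] as the mutual information between the thermal data and the record,

$$
I_c(t)=I\bigl((v(0),B_0^t);\,Y_0^t\bigr),\tag{4}
$$

where $Y_0^t$ denotes the trajectory of $Y$ over $[0,t]$.

## II. Demon model and optimal cooling

A demon chooses $i(t)$ as a measurable function of $t$ and $Y_0^t$. By linearity $v=x+m$, where

$$
dx=-x\,dt+\sqrt2\,dB,\quad x(0)=v(0),\qquad\quad \dot m=i-m,\quad m(0)=0.
$$

Thus $x$ is the equilibrium voltage of the open circuit, and $m$ is the demon's own contribution. The record splits in the same way:

$$
Y(t)=y(t)+\sqrt\lambda\int_0^t m\,dt',\qquad y(t)\equiv\sqrt\lambda\int_0^t x\,dt'+N(t).\tag{5}
$$

Since $m$ is computed from $Y$, the first relation is an equation for $Y$, driven by the open-circuit record $y$. We require the loop to be *well posed*, meaning that this equation determines $Y$ as a causal function of $y$. This holds for Lipschitz laws by Picard iteration, and for sampled or delayed laws by solving one time step after another. Reference [4] likewise restricts attention to well-behaved laws in the sense of [6].

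We define $T_{\min}(t)=\inf\langle v(t)^2\rangle$ and $W_{\max}(t)=\sup W(t)$, both over all such demons. We also introduce two quantities that involve no demon,

$$
\hat x(t)=\langle x(t)\mid y_0^t\rangle,\qquad \theta(t)=\bigl\langle[x(t)-\hat x(t)]^2\bigr\rangle .
$$

Note that $\hat x(0)=0$ and $\theta(t)\le\theta(0)=1$.

**Proposition 1.** *(a) Every demon satisfies $I_c(t)=I(x_0^t;y_0^t)$ and $\langle v(t)^2\rangle\ge\theta(t)$.*

*(b) For each $h>0$ there is a demon such that, for all $t$,*

$$
\langle v(t)^2\rangle^{1/2}\le2\sqrt h+\sup\bigl\{\theta(s)^{1/2}:\ \max(0,t-2h)\le s\le t\bigr\}.
$$

**Proof.** (a) By Eq. (5) and well-posedness, $Y_0^t$ and $y_0^t$ are functions of each other. We may therefore replace $Y$ by $y$ in Eq. (4). The thermal data determine $x$, and affect $y$ only through $x$, so $I_c(t)=I(x_0^t;y_0^t)$. Moreover, $-m(t)$ is a function of $y_0^t$. Viewed as an estimate of $x(t)$, it has the error $v(t)$, and no estimate has a mean-square error below $\theta(t)$.

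(b) Let $m$ interpolate linearly between the values

$$
m(0)=0,\qquad m\bigl((j+1)h\bigr)=-\hat x(jh),\quad j=0,1,\dots
$$

On $[jh,(j+1)h)$ the required current $i=\dot m+m$ has bounded variance and depends only on $y_0^{jh}$, which the demon recovers from Eq. (5). The resulting $Y$ is a causal function of $y$, so this is an admissible demon.

The voltage $v(t)$ is a convex combination of variables $x(t)-\hat x(s)$ with $\max(0,t-2h)\le s\le t$. Since $\langle[x(t)-x(s)]^2\rangle=2(1-e^{-(t-s)})\le4h$, the triangle inequality gives the claim. ∎

## III. Information flow and the maximum work theorem

It remains to relate $\theta$ to $I(x_0^t;y_0^t)$. Introduce the weight and its mean,

$$
\rho(t)=\exp\Bigl(-\frac\lambda2\int_0^tx^2\,dt'\Bigr),\qquad Z(t)=\langle\rho(t)\rangle .
$$

The *weighted ensemble* at time $t$ is the probability measure with density $\rho(t)/Z(t)$ relative to the original one. The next proposition holds for any centered Gaussian process $x$ with continuous paths and covariance that is observed as in Eq. (5).

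**Proposition 2.** *Let $\xi$ be a centered variable that is jointly Gaussian with $x$, and let $N$ be independent of $(\xi,x)$. Then*

$$
I(x_0^t;y_0^t)=-\ln Z(t).
$$

*In the weighted ensemble $\xi$ is a centered Gaussian variable, and its variance is the least mean-square error in estimating $\xi$ from $y_0^t$.*

**Proof.** Take an orthonormal basis $(\phi_n)$ of $L^2[0,t]$ consisting of eigenfunctions of the covariance of $x$. The eigenvalues satisfy $\mu_n\ge0$ and $\sum_n\mu_n=\int_0^t\langle x^2\rangle\,dt'<\infty$. The two trajectories are equivalent to their coefficients

$$
x_n=\int_0^t\phi_n\,x\,dt',\qquad y_n=\int_0^t\phi_n\,dy=\sqrt\lambda\,x_n+N_n .
$$

All the $x_n$ and $N_n$ are independent centered Gaussian variables, with variances $\mu_n$ and $1$. By Parseval's identity, $\rho=\prod_ne^{-\lambda x_n^2/2}$. Observing and weighting therefore both act on each mode separately:

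- Observing $y_n$ yields the information $\frac12\ln(1+\lambda\mu_n)$, and leaves $x_n$ with the conditional variance $\mu_n/(1+\lambda\mu_n)$.
- The factor $e^{-\lambda x_n^2/2}$ has the mean $(1+\lambda\mu_n)^{-1/2}$. Weighting by it leaves $x_n$ centered and Gaussian, with the same variance $\mu_n/(1+\lambda\mu_n)$.

Information adds over independent modes and means multiply, so $I=-\ln Z$.

By orthogonal projection, $\xi=\xi'+\sum_nc_nx_n$, with $\xi'$ Gaussian and independent of $(x,N)$. The series converges in mean square, and it does so in the weighted ensemble too, because $\rho\le1$. Neither observing nor weighting affects $\xi'$. Both variances in the statement thus equal $\langle\xi'^2\rangle+\sum_nc_n^2\mu_n/(1+\lambda\mu_n)$. In the weighted ensemble, $\xi$ is still a sum of independent centered Gaussian variables. ∎

**Theorem (maximum work [4]).** *For the system of Section I and the demons of Section II, the transfer entropy does not depend on the demon, and*

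$$
\dot I_c=\frac\lambda2\,T_{\min},\qquad W_{\max}(t)=\int_0^tT_{\min}\,\dot I_c\,dt'\le I_c(t).
$$

**Proof.** Propositions 1(a) and 2, with $\xi=x(t)$, give

$$
Z=e^{-I_c},\qquad\langle x^2\rho\rangle=Z\theta,\qquad\langle x^4\rho\rangle=3Z\theta^2 .
$$

We now average the two differentials

$$
d\rho=-\tfrac\lambda2x^2\rho\,dt,\qquad d(x^2\rho)=\bigl(2-2x^2-\tfrac\lambda2x^4\bigr)\rho\,dt+2\sqrt2\,x\rho\,dB .
$$

Since $\rho\le1$ and $x$ is a continuous stationary Gaussian process, the $dB$ term has mean zero and the remaining averages are continuous in $t$. Hence $Z$ and $\theta$ are continuously differentiable. The first differential gives $\dot I_c=\lambda\theta/2$. The second, divided by $Z$, gives $\dot\theta-\theta\dot I_c=2-2\theta-3\theta\dot I_c$, that is,

$$
1-\theta-\tfrac12\dot\theta=\theta\,\dot I_c .\tag{6}
$$

By Proposition 1(a), every demon has $\langle v^2\rangle\ge\theta$. Since $\theta$ is continuous, the demons of Proposition 1(b) approach this bound uniformly on $[0,t]$ as $h\to0$. Therefore $T_{\min}=\theta$, and $W_{\max}$ is obtained by putting $\langle v^2\rangle=\theta$ in Eq. (3). The result is the integral of the left side of Eq. (6), which proves the equality. The inequality follows from $\theta\le1$. ∎

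Restoring the units gives Eq. (1). The Riccati equation of [4] is a by-product, since Eq. (6) reads $\dot\theta=2(1-\theta)-\lambda\theta^2$. Its solution decreases from $1$ to the steady-state value

$$
\theta_\infty=\frac{2}{1+\sqrt{1+2\lambda}},\qquad\text{where}\quad \lambda\theta_\infty^2=2(1-\theta_\infty).\tag{7}
$$

## IV. Discussion

The proof is short because it never computes the estimate $\hat x$. The work depends only on the size of the estimation error, and for Gaussian variables that size does not depend on the record. One may as well evaluate it on the record that vanishes identically, whose likelihood is $\rho$. The filtering theorem and Duncan's formula are thereby replaced together by the one-mode calculation in Proposition 2. Of the separation theorem, only the elementary Proposition 1 is needed.

The argument also explains why $T_{\min}$, rather than $T$, appears in Eq. (1). The weight removes trajectories at the rate $\lambda x^2/2$, whose weighted mean is $\dot I_c$. This selection lowers the mean of the energy $x^2/2$ at a rate equal to the covariance of these two quantities. For a centered Gaussian variable that covariance is twice the product of their means, namely $T_{\min}\dot I_c$. This step relies on linear dynamics and Gaussian noise, although the feedback may be nonlinear.

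## Appendix A: Loops that are not well posed

Well-posedness can be dropped at the price of one standard result, Girsanov's formula in the following form ([20]; [9, Theorem 7.7]). Suppose that $dY=a_s(Y)\,ds+dN$ and $Y(0)=0$, where $N$ is a Brownian motion in a filtration to which $Y$ is adapted. Suppose also that the causal functional $a$ is square integrable over $[0,t]$ on every continuous path. Then the law of $Y_0^t$ has the density $\exp(\int a\,dY-\frac12\int a^2ds)$ relative to Wiener measure.

Consider any causal law whose current is locally integrable on every continuous path, and any solution of Eq. (2), weak or strong. Conditionally on the thermal data, the formula applies with $a=\sqrt\lambda\,(x+m)$. By Eq. (5), the density is

$$
\exp\Bigl(\sqrt\lambda\int_0^tx\,dy-\frac\lambda2\int_0^tx^2\,dt'\Bigr)\times\bigl(\text{a function of }Y_0^t\text{ alone}\bigr).
$$

The second factor cancels in Bayes' rule. The thermal data thus have the same conditional law given $Y_0^t$ as given its function $y_0^t$. Both the information and the least mean-square error are therefore unchanged. Since $m(t)$ is a function of $Y_0^t$, Proposition 1(a) still holds. So does the theorem, for currents that are mean-square integrable.

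## Appendix B: Quadratic Hamiltonians in higher dimension

Consider the model of [4, Appendix B]. Set $kT=1$, and choose coordinates $v\in\mathbb R^d$ in which the Hamiltonian is $|v|^2/2$. After constants are absorbed, the model reads

$$
dv=(Av+cu)\,dt+\sqrt2\,b\,dB,\qquad dY=\sqrt\lambda\,b^\top v\,dt+dN,\qquad A=\Omega-bb^\top .
$$

Here $\Omega$ is antisymmetric, and $v(0)$ is a centered Gaussian vector whose covariance is the identity $\mathbb 1$. The bath acts along $b\ne0$ and the demon's force $u$ acts along $c$. With $X=\langle vv^\top\rangle$ and $\dot W=-\langle u\,c^\top v\rangle$, the first law is

$$
W(t)=\int_0^tb^\top(\mathbb 1-X)\,b\,dt'+\tfrac12\operatorname{Tr}\bigl(\mathbb 1-X(t)\bigr).\tag{B1}
$$

Define demons and the splitting $v=x+m$ as before, and let $P(t)$ be the covariance of $x(t)-\hat x(t)$. Then $0\preceq P\preceq\mathbb 1$. The proof of Proposition 1(a) shows that $X\succeq P$ and that $I_c$ does not depend on the demon.

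If $(A,c)$ is controllable, $P(t)$ is the smallest achievable second moment at any one prescribed time, called $X_{\min}(t)$ in [4]. Indeed, the demon may wait until $t-h$ and then steer to $m(t)=-\hat x(t-h)$, with a force linear in $\hat x(t-h)$. As $h\to0$ we get $X(t)\to P(t)$, because $P$ is continuous by Eq. (B3) below.

Let $\overline W$ be the result of putting $X=P$ in Eq. (B1), and let $\theta=b^\top Pb/|b|^2$. These are the quantities called $W_{\max}$ and $T_{\min}$ in [4, Appendix B].

**Proposition 3.** *Every demon satisfies $W\le\overline W\le I_c$. With $\theta_\infty$ as in Eq. (7),*

$$
0\le\overline W(t)-\int_0^t\theta\dot I_c\,dt'\le\frac d2(1-\theta_\infty),\qquad\int_0^t\theta\dot I_c\,dt'\ge(1-\theta_\infty)|b|^2\,t.\tag{B2}
$$

*In particular, $\overline W(t)/\int_0^t\theta\dot I_c\,dt'\to1$ as $t\to\infty$. Moreover, $\theta\to\theta_\infty$ and $d\overline W/dt-\theta\dot I_c\to0$. Neither controllability nor observability is required.*

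**Proof.** Apply Proposition 2 to the observed process $b^\top x$, with $\xi$ any linear function of $x(t)$. It shows that $Z=e^{-I_c}$, and that in the weighted ensemble $x(t)$ is centered and Gaussian with covariance $P$. The Gaussian fourth moment is now

$$
\bigl\langle xx^\top(b^\top x)^2\rho\bigr\rangle=Z\bigl[(b^\top Pb)\,P+2Pbb^\top P\bigr].
$$

Averaging $d\rho$ and $d(xx^\top\rho)$ as in Section III gives

$$
\dot I_c=\tfrac\lambda2\,b^\top Pb,\qquad\dot P=AP+PA^\top+2bb^\top-\lambda Pbb^\top P.\tag{B3}
$$

The trace of the second equation, together with Eq. (B1), yields

$$
\frac{d\overline W}{dt}=\tfrac\lambda2|Pb|^2=\theta\dot I_c+\tfrac\lambda2|Pb-\theta b|^2.\tag{B4}
$$

The last step uses that $\theta b$ is the orthogonal projection of $Pb$ onto $b$. This proves the first inequality in Eq. (B2). Also, $X\succeq P$ gives $W\le\overline W$, and $P^2\preceq P$ gives $\overline W\le I_c$.

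Next put $D=P-\theta_\infty\mathbb 1$. Equations (7) and (B3) give

$$
\dot D=MD+DM^\top,\qquad M=\Omega-(1+\lambda\theta_\infty)\,bb^\top-\tfrac\lambda2Dbb^\top .
$$

Hence $D(t)=\Phi(t)D(0)\Phi(t)^\top\succeq0$, where $\dot\Phi=M\Phi$ and $\Phi(0)=\mathbb 1$. It follows that $\theta\ge\theta_\infty$, and so $\theta\dot I_c=\frac\lambda2\theta^2|b|^2\ge(1-\theta_\infty)|b|^2$. It also follows that $\operatorname{Tr}\dot D\le-\lambda|Db|^2$, and therefore

$$
\frac\lambda2\int_0^\infty|Db|^2\,dt'\le\tfrac12\operatorname{Tr}D(0)=\frac d2(1-\theta_\infty).
$$

The projection property gives $|Pb-\theta b|\le|Db|$, so Eq. (B4) completes the proof of Eq. (B2). Finally, $|Db|^2$ is integrable and has a bounded derivative. It thus tends to zero, which gives the last two limits. ∎

## Appendix C: Kalman-Bucy demons and attainability

Suppose that the demon acts along the same direction as the bath, so that $c=b$ after rescaling $u$. The circuit of Section I is the case $d=1$, $\Omega=0$, $b=1$. The Kalman-Bucy demon of [4], with a scalar gain $G>0$, is

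$$
u=-G\,b^\top\hat v,\qquad d\hat v=(A\hat v+bu)\,dt+\sqrt\lambda\,Pb\,\bigl(dY-\sqrt\lambda\,b^\top\hat v\,dt\bigr),\qquad\hat v(0)=0 .
$$

Its loop is well posed, since $(\hat v,m)$ solves a linear equation driven by $y$.

**Proposition 4.** *If $c=b$, this demon satisfies $\liminf_{G\to\infty}W(t)\ge\int_0^t\theta\dot I_c\,dt'$.*

**Proof.** The error $\varepsilon=v-\hat v$ obeys

$$
d\varepsilon=F\varepsilon\,dt+\sqrt2\,b\,dB-\sqrt\lambda\,Pb\,dN,\qquad F=A-\lambda Pbb^\top .
$$

Its covariance solves the linear equation $\dot E=FE+EF^\top+2bb^\top+\lambda Pbb^\top P$ with $E(0)=\mathbb 1$. By Eq. (B3) so does $P$, and hence $E=P$. Thus $\hat v$ has the least possible error, so it is the conditional mean of $v$, and $\langle\varepsilon\hat v^\top\rangle=0$.

Consequently $S=\langle\hat v\hat v^\top\rangle$ satisfies

$$
\dot S=A_GS+SA_G^\top+\lambda Pbb^\top P,\qquad S(0)=0,\qquad A_G=A-Gbb^\top,
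$$

and $\dot W=G\,b^\top Sb$. Solving for $S$ and rescaling the time lag by $G$, we obtain

$$
W(t)=\lambda\int_0^tds\int_0^{G(t-s)}\bigl(b^\top e^{rA_G/G}P(s)\,b\bigr)^2\,dr .
$$

As $G\to\infty$ we have $b^\top e^{rA_G/G}\to e^{-r|b|^2}b^\top$. By Fatou's lemma, the lower limit of $W(t)$ is at least $\frac\lambda2\int_0^t(b^\top Pb)^2|b|^{-2}\,ds=\int_0^t\theta\dot I_c\,ds$. ∎

For the circuit, the high-gain Kalman-Bucy demon therefore approaches $W_{\max}$, as found in [4]. It also approaches $T_{\min}$, since $\langle v^2\rangle-\theta=S\le\lambda/(2+2G)$. In any dimension with $c=b$, Propositions 3 and 4 place the true maximum work between $\int_0^t\theta\dot I_c\,dt'$ and $\overline W(t)$. These differ by at most $\frac d2(1-\theta_\infty)$.

For other directions $c$, controllability and observability do not suffice, even asymptotically. The obstruction is a transfer-function zero in the right half-plane, a known limit on high-gain regulation [21]. Take the damped oscillator with $v=(q,p)^\top$, $b=(0,1)^\top$, and $c=(1,1)^\top$:

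$$
dq=(p+u)\,dt,\qquad dp=(-q-p+u)\,dt+\sqrt2\,dB .
$$

It is controllable and observable, since $Ac=(1,-2)^\top$ and $b^\top A=(-1,-1)$. The force drops out of the equation for $\zeta=q-p$, which is $d\zeta=(\zeta+3p)\,dt-\sqrt2\,dB$. Hence

$$
\frac{d}{dt}\langle\zeta^2\rangle=2+\langle2\zeta^2+6\zeta p\rangle\ge2-\tfrac92\langle p^2\rangle,\qquad\langle\zeta(0)^2\rangle=2 .
$$

Integrating, and using $\frac29\zeta^2\le\frac12|v|^2$, we find

$$
\int_0^t\langle p^2\rangle\,dt'+\tfrac12\langle|v(t)|^2\rangle\ge\tfrac49(t+1).
$$

By Eq. (B1), every demon has $W(t)\le\frac59(t+1)$. For $\lambda=12$, however, $\theta_\infty=\frac13$, and Eq. (B2) gives $\overline W(t)\ge\int_0^t\theta\dot I_c\,dt'\ge\frac23t$. For a general direction of actuation, $\overline W$ must therefore be read as an upper bound on the extractable work.
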